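# Exact LTI Koopman Models of Controlled Diffusions: A Sharp Noise Threshold and Doubly Exponential Worst-Case Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heeg and Worthmann proved that a directionally excitable control system is affine if it has an exact linear time-invariant (LTI) Koopman representation containing the coordinate maps. We determine how far this extends to smooth diffusions on $\mathbb R^n$ with constant input matrix and input-independent noise. The theorem persists if the noise covariance is $o(\|x\|)$, and it fails for covariance $O(\|x\|)$. At the same threshold, the largest possible dimension of the controllable part of such a representation, over all single-input systems, jumps from $n$ to $2^{2^{\Theta(n)}}$. The doubly exponential upper bound holds for every smooth noise coefficient and for infinite-dimensional spaces of observables. A doubly exponential lower bound also holds for a chain of integrators with one polynomial nonlinearity and an affine noise coefficient.

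## I. Introduction

LTI Koopman models replace a nonlinear control system by linear dynamics for a family of observables, which makes linear controller design applicable [1]. The Koopman generator is equally available for stochastic differential equations, where it propagates expected values [2], [3]. An exact LTI model then predicts the mean of the state without error.

For deterministic systems, exact models are known to be very restrictive. Heeg and Worthmann [4] showed that directional excitability, a weak controllability condition, forces the drift and all observables to be affine once the coordinate maps are included. Shang, Haseli, Cortés, and Zheng [5] characterized the discrete-time case. Deka [6] allowed nonlinear reconstruction of the state, and his argument shows that the controllable subspace of the lifted model still has dimension at most $n$. Thus, without noise, exact lifting creates no additional controllable modes.

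We ask which of these restrictions remain for diffusions with smooth coefficients, constant input matrix, and input-independent noise. We call the dimension of the controllable part of a representation its *order*, and prove three results.

1. If the covariance is $o(\|x\|)$, the theorem of [4] holds, and every representation containing the coordinate maps has order at most $n$. Both conclusions fail for covariance $O(\|x\|)$.
2. Without any growth condition, every representation of a system with $m$ inputs has order at most $m\,6^{n2^n}$.
3. For some $\gamma>0$ and all large $n$, there are single-input systems that have an exact finite model containing the coordinate maps, but none of order below $2^{2^{\gamma n}}$. They can be chosen either with a controllable linearization or with covariance $O(\|x\|)$.

The proofs draw on several earlier ideas. Exact finite moment equations have been studied for polynomial processes [7], reaction networks [8], and polynomial diffusions [9]. Here, the input must in addition enter every equation through a constant coefficient. Our lower bound meets this requirement by adapting the repeated squaring of Lipton [10]; see also [11], [12]. Encoding token configurations by monomials is the formalism of Doi [13], and using complex coordinates to obtain a nonnegative covariance is familiar from [14]. Our upper bound reduces the order to an ideal membership problem for differential operators. Doubly exponential membership bounds are known for polynomial and rational coefficients [15], [16]. We need smooth coefficients and include a proof based on Dubé's counting method [17]. To our knowledge, neither the threshold nor the order bounds have appeared before.

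Section II fixes the setting. Section III treats the noise threshold, and Section IV presents the order bounds, whose proofs are in the appendix.

**Notation:** We write $\partial_v$ for the derivative along $v\in\mathbb R^n$, $\nabla^2\psi$ for the Hessian, $Df$ for the Jacobian, and $e^i$ for the unit vectors. For symmetric matrices, $M:N=\operatorname{tr}(MN)$. Growth conditions refer to $\|x\|\to\infty$.

## II. Problem Setting

Consider the Itô equation
$$
dx=\big(f(x)+Gu(t)\big)\,dt+\sigma(x)\,dW \tag{1}
$$
on $\mathbb R^n$. The coefficients $f$ and $\sigma$ are $\mathcal C^\infty$, the matrix $G=[g^1\ \cdots\ g^m]$ has full column rank, and $W$ is a Brownian motion of any finite dimension. Inputs are deterministic, measurable, and locally bounded. With the covariance $a=\sigma\sigma^\top$, the Koopman generator for a constant input is
$$
\mathcal L_u\psi=\langle\nabla\psi,f+Gu\rangle+\tfrac12\,a:\nabla^2\psi .
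$$
We abbreviate $\mathcal L=\mathcal L_0$ and apply [4, Definition 1] to this generator.

**Definition 1 (LTI Koopman representation).** A linear space $\mathbb V\subset\mathcal C^2(\mathbb R^n)$ is an *LTI Koopman representation* of (1) if it is invariant under every $\mathcal L_u$ and there is a linear map $\mathcal B:\mathbb V\to\mathbb R^m$ with
$$
\mathcal L_u\psi=\mathcal L\psi+\langle\mathcal B\psi,u\rangle\qquad(\psi\in\mathbb V,\ u\in\mathbb R^m).
$$
Its *order*, $\operatorname{ord}\mathbb V$, is the dimension of the span of the functionals $\psi\mapsto(\mathcal B\mathcal L^k\psi)_j$ on $\mathbb V$, where $k\ge0$ and $1\le j\le m$.

The displayed identity says that each $\partial_{g^j}\psi$ is constant. If the entries of a vector $z$ form a finite basis of $\mathbb V$, then $\mathcal L_uz=Az+Bu$, and the order is the rank of $[B,AB,A^2B,\dots]$.

The following two hypotheses are those of [4].

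**Assumption 1 (Coordinate maps).** The functions $x_1,\dots,x_n$ belong to $\mathbb V$.

**Assumption 2 (Directional excitability).** The only subspace that contains $\operatorname{ran}G$ and is invariant under all Jacobians $Df(x)$ is $\mathbb R^n$.

Assumption 2 is an equivalent form of [4, Assumption 2]. It holds whenever some pair $(Df(x),G)$ is controllable.

Under Assumption 1, the matrices $H_k=D(\mathcal L^kx)\,G$ are constant and do not depend on $\mathbb V$. We call the rank of the block Hankel matrix $(H_{i+j})_{i,j\ge0}$ the *response degree* of the system.

**Proposition 1.** *Let $\mathbb V$ be an LTI Koopman representation satisfying Assumption 1. Then $\operatorname{ord}\mathbb V$ is at least the response degree.*

*Suppose also that $z$ is a finite basis of $\mathbb V$, with $x=Cz(x)$. Every global solution with $x(0)=x^0$ and $\mathbb E\int_0^t\|(Dz\,\sigma)(x(s))\|^2ds<\infty$ for all $t$ satisfies*
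$$
\mathbb E\,x(t)=Ce^{At}z(x^0)+\int_0^tCe^{A(t-s)}Bu(s)\,ds. \tag{2}
$$
*The response degree is the McMillan degree of $(A,B,C)$.*

*Proof.* Each column of the Hankel matrix lists the values of one functional from Definition 1 on the functions $\mathcal L^ix_l$. This gives the inequality. For (2), apply Itô's formula to $e^{-At}z(x(t))$ and take expectations. Finally, $H_k=CA^kB$. ∎

## III. On LTI Koopman Representations under Noise

We first extend [4, Theorem 1] to covariances of sublinear growth. This includes additive noise and all bounded noise coefficients. We then show that the growth condition is sharp.

**Theorem 1.** *Let $\|a(x)\|=o(\|x\|)$, and let $\mathbb V$ be an LTI Koopman representation of (1) satisfying Assumption 1. Then $\operatorname{ord}\mathbb V\le n$. If Assumption 2 also holds, then $f$ and all elements of $\mathbb V$ are affine.*

*Proof.* Define the subspace
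$$
R=\{v\in\mathbb R^n:\ \partial_v\psi\text{ is constant for every }\psi\in\mathbb V\},
$$
which contains $\operatorname{ran}G$. Fix $v\in R$. Since $f_i=\mathcal Lx_i\in\mathbb V$, the vector $w=Df(x)v$ is independent of $x$, and $f(x+tv)=f(x)+tw$.

For $\psi\in\mathbb V$, both $\nabla\psi$ and $\nabla^2\psi$ are invariant under translation along $v$. Moreover, $\partial_v\mathcal L\psi$ is constant. Computing $\mathcal L\psi(x+tv)-\mathcal L\psi(x)$ therefore gives
$$
t\big(\partial_v\mathcal L\psi-\partial_w\psi(x)\big)=\tfrac12\big(a(x+tv)-a(x)\big):\nabla^2\psi(x). \tag{3}
$$
Dividing by $t$ and letting $t\to\infty$ yields $\partial_w\psi(x)=\partial_v\mathcal L\psi$. Hence $w\in R$, and $\partial_v\mathcal L=\partial_w$ on $\mathbb V$.

By induction, every functional in Definition 1 has the form $\partial_v$ with $v\in R$. Thus $\operatorname{ord}\mathbb V\le n$. We have also shown that $R$ is invariant under all $Df(x)$. Under Assumption 2, it follows that $R=\mathbb R^n$. Every element of $\mathbb V$, including each $f_i$, is then affine. ∎

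**Remark 1.** If $\nabla^2\psi(x)$ is semidefinite, the right side of (3) is bounded above or below in $t$, so the left side vanishes without a growth condition. Since $\nabla^2\psi\,G=0$, this always applies when $n\le m+1$. In particular, no noise gives the planar system of [4, Example 2] a representation containing the coordinate maps.

**Example 1 (Linear growth).** Identify $\mathbb C$ with $\mathbb R^2$. For the state $(v,y,s)\in\mathbb C\times\mathbb C\times\mathbb R$ and the input $u\in\mathbb C$, consider
$$
dv=u\,dt,\qquad dy=v\,dt+\Sigma(v)^{1/2}dW,\qquad ds=(\operatorname{Re}e^y-1)\,dt,
$$
where
$$
\Sigma(v)=\sqrt{1+|v|^2}\;I-\begin{bmatrix}v_1&v_2\\ v_2&-v_1\end{bmatrix}.
$$
The eigenvalues $\sqrt{1+|v|^2}\pm|v|$ of $\Sigma$ are positive. Hence the coefficients are smooth, and the covariance is $O(\|x\|)$. The linearization at the origin consists of two integrator chains, of lengths three and two, so Assumption 2 holds.

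For a holomorphic function $h(y)$, we have
$$
\mathcal Lh=vh'+\tfrac12(\Sigma_{11}-\Sigma_{22}+2\mathrm i\Sigma_{12})h''=v(h'-h'').
$$
Thus $\mathcal Le^y=0$. The constant function, the five coordinates, and $\operatorname{Re}e^y$ span an LTI Koopman representation, although the drift is not affine. Since $y(t)$ is Gaussian, (2) holds for all times.

## IV. The Order of LTI Koopman Representations

Beyond the threshold, the observables need not be affine. Nevertheless, the state dimension still limits the order.

**Theorem 2.** *Every LTI Koopman representation $\mathbb V$ of (1), of finite or infinite dimension, satisfies*
$$
\operatorname{ord}\mathbb V\le m\,6^{\,n2^n}.
$$

Neither Assumption 1 nor Assumption 2 is needed, and the bound is uniform over all smooth $f$ and $\sigma$. Our main construction shows that its doubly exponential growth is necessary.

**Theorem 3.** *There are $\gamma>0$ and $n_0$ such that, for each $n\ge n_0$, there are two single-input systems (1) on $\mathbb R^n$ with the following properties. Both have polynomial drift and a finite-dimensional LTI Koopman representation that consists of polynomials and satisfies Assumption 1. Both satisfy (2) for all initial states, inputs, and times, and both have response degree at least $2^{2^{\gamma n}}$. In addition:*

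*(a) In the first system, $\sigma$ is affine, $a\succeq I$, $G=e^1$, and*
$$
f(x)=\big(0,\ x_1,\ \dots,\ x_{n-2},\ x_{n-1}+\varphi(x)\big)^\top
$$
*for a homogeneous polynomial $\varphi$ of degree at least three. In particular, the linearization at the origin is controllable.*

*(b) In the second system, $\|a(x)\|=O(\|x\|)$.*

By Proposition 1, the lower bound applies to every representation of these systems that contains the coordinate maps. For single-input systems under Assumption 1, the largest possible order is therefore $n$ for covariance $o(\|x\|)$, where a chain of integrators attains it. It is $2^{2^{\Theta(n)}}$ both for covariance $O(\|x\|)$ and for unrestricted covariance.

The proof of Theorem 3 reads a monomial as a collection of tokens, one for each factor. A drift term replaces one token, whereas a covariance term can replace two. This lets the generator execute a program that removes doubly exponentially many tokens and produces the actuated coordinate $x_1$ only when none is left. No product involving $x_1$ ever appears, so the model is LTI. For (a), further noise cancels the action of the integrator chain on these monomials. The next example shows this cancellation alone.

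**Example 2.** Let
$$
\begin{aligned}
dx_1&=u\,dt, & dx_2&=x_1dt+x_1dW_1+x_2dW_2,\\
dx_3&=x_2dt-x_3dW_1-x_2dW_2,\quad & dx_4&=(x_3+x_2x_3)\,dt.
\end{aligned}
$$
The drift contributes $x_1x_3+x_2^2$ to $\mathcal L(x_2x_3)$, and the noise contributes its negative. Hence $1,x_1,\dots,x_4,x_2x_3$ span an LTI Koopman representation.

Two variations of the construction are verified at the end of the appendix.

**Remark 2.** The order in Theorem 2 cannot be replaced by the smallest dimension of a representation containing the coordinate maps. That dimension can be finite and arbitrarily large for $n=7$, even with a controllable linearization.

**Remark 3.** Section IV of [4] detects modeling bias through the condition $\nabla^2\psi\,G\ne0$. With noise, this obstruction can appear very late. For all large $n$, there are systems of the form in Theorem 3(a) with $\nabla^2(\mathcal L^jx_i)\,G=0$ for all $i$ and all $j\le2^{2^{\gamma n}}$ that have no LTI Koopman representation containing the coordinate maps.

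## V. Conclusion

The affine characterization of [4] extends to covariance $o(\|x\|)$ and fails at linear growth. For arbitrary smooth noise, a doubly exponential bound on the order remains, and it is optimal up to the constant in the top exponent. Our examples use specially chosen noise, and the polynomial $\varphi$ in Theorem 3 has doubly exponential degree. We make no claim about generic noise. We also leave open whether doubly exponential order, linear covariance growth, and a controllable linearization can occur in one system.

## Appendix

### A. Proof of Theorem 2

We first prove a membership bound, using the following result.

**Gotzmann's regularity theorem** ([18], [19, Theorem 4.3.2]). Let $M$ be a homogeneous ideal of $S=\mathbb Q[h,\xi_1,\dots,\xi_n]$. The Hilbert polynomial of $S/M$ has a unique expression
$$
\sum_{l=1}^r\binom{k+d_l-(l-1)}{d_l},\qquad n\ge d_1\ge\dots\ge d_r\ge0, \tag{4}
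$$
with $r=0$ for the zero polynomial. The saturation $M^{\rm sat}\supset M$ is $r$-regular. In particular, it is generated in degrees at most $r$, and $\dim(S/M^{\rm sat})_k$ equals (4) for $k\ge r$.

Let $K$ be a field with $n$ commuting derivations. Denote by $\mathcal D=K\langle\partial_1,\dots,\partial_n\rangle$ its ring of differential operators, and by $\mathcal D_k$ the left $K$-space of operators of differential order at most $k$, with $\mathcal D_k=0$ for $k<0$.

**Lemma 1.** *Let $P_0,\dots,P_s\in\mathcal D_2$ and $b=\frac12\,6^{2^n}$. If $Q\in\mathcal D_1$ belongs to $\sum_i\mathcal DP_i$, then it belongs to $\sum_i\mathcal D_{b-1}P_i$.*

*Proof. Step 1: Monomial ideals.* Consider a sequence $J=(J_k)_{k\ge0}$ of left $K$-subspaces $J_k\subset\mathcal D_k$ with $\mathcal D_1J_k\subset J_{k+1}$. Order the derivatives $\partial^\alpha$ by degree and then lexicographically. Let $\operatorname{in}J\subset S$ be spanned by all monomials $h^{k-|\alpha|}\xi^\alpha$ such that $\alpha$ is the leading exponent of a nonzero element of $J_k$.

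The spaces $J_k$ are nested, and left multiplication by $\partial_i$ adds $e^i$ to a leading exponent. Hence $\operatorname{in}J$ is an ideal. By Gaussian elimination, the Hilbert function of $S/\operatorname{in}J$ is
$$
\eta_J(k)=\dim_K\mathcal D_k-\dim_KJ_k .
$$
We apply this to the sequences
$$
I_k=\sum_i\mathcal D_{k-2}P_i,\qquad J^i_k=\Big\{R\in\mathcal D_k:\ RP_i\in\sum_{j<i}\mathcal D_kP_j\Big\}.
$$
Adding the spaces $\mathcal D_{k-2}P_i$ one at a time shows that
$$
\eta_I(k)+\sum_{i=0}^s\eta_{J^i}(k-2)=\binom{k+n}{n}\qquad(k\ge2). \tag{5}
$$
The Hilbert polynomials satisfy the same identity.

*Step 2: Counting summands.* Expand these $s+2$ polynomials as in (4). Let $c_d$ be the total number of summands of degree $d$, and put $b_d=2+c_d+\dots+c_n$. Comparing leading coefficients gives $c_n=1$, so $b_n=3$.

A summand of degree $e$ enters (5) as $\binom{k+e-t}{e}$, where $t\in\{l-1,l+1\}$ and therefore $0\le t\le b_e$. Take the $d$-th backward difference of the polynomial identity and evaluate it at $k=0$. The right side becomes $1$. A summand becomes $0$ if $e<d$, becomes $1$ if $e=d$, and otherwise has absolute value
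$$
\prod_{i=1}^{e-d}\frac{|i-t|}{i}\le b_e^{\,e-d}.
$$
Since $c_e\le b_e-2$, we obtain for $d<n$
$$
b_d\le b_{d+1}+1+\sum_{e>d}(b_e-2)\,b_e^{\,e-d}\le\sum_{j=1}^{n-d}b_{d+j}^{\,j+1}.
$$
Downward induction gives $b_d\le\frac12\,6^{2^{n-d}}$. Indeed, since $j+1\le2^j$, the $j$-th term of the last sum is at most $2^{-j-1}6^{2^{n-d}}$. Thus $b_0\le b$, and each expansion (4) has at most $b-2$ summands.

*Step 3: Reduction.* For $k\ge b$, Gotzmann's theorem shows that each Hilbert function in (5) is at least the corresponding polynomial. The sums agree, so equality holds term by term. Consequently, $\operatorname{in}I$ agrees with its saturation in all degrees $k\ge b$. The saturation is a monomial ideal generated in degrees at most $b$.

Let $Q\neq0$ be as in the statement, with leading exponent $\alpha$. Then $h^j\xi^\alpha\in\operatorname{in}I$ for some $j$. A generator of the saturation that divides this monomial also divides $h^b\xi^\alpha$. Hence $h^b\xi^\alpha\in\operatorname{in}I$, so some element of $I_{b+|\alpha|}\subset I_{b+1}$ has leading exponent $\alpha$. Subtracting a left $K$-multiple of it lowers the leading exponent of $Q$. Repeating this proves $Q\in I_{b+1}$. ∎

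**Proof of Theorem 2.** Fix a column $g$ of $G$, and let $\beta_k(\psi)$ be the constant $\partial_g\mathcal L^k\psi$. It suffices to show that the functionals $\beta_k$ span a space of dimension at most $6^{n2^n}$.

*Step 1: A field of coefficients.* The entries of $f$, $a$, and $G$, together with all their derivatives, generate a countable $\mathbb Q$-algebra of smooth functions. The boundary of the zero set of each element is closed and nowhere dense. By Baire's theorem, some point $x^*$ avoids all these boundaries.

Each element of the algebra thus either vanishes near $x^*$ or is nonzero at $x^*$. The germs at $x^*$ of quotients with nonvanishing denominator form a field $F$ that is closed under differentiation. Every nonzero element of $F$ is nonzero at $x^*$.

Put $\mathcal D'=F\langle\partial_1,\dots,\partial_n\rangle$. Let $K=F(\lambda)$, where the indeterminate $\lambda$ has zero derivatives and is therefore central in $\mathcal D$. Define
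$$
P_0=\lambda-\mathcal L,\qquad P_i=\partial_i\partial_g\quad(1\le i\le n),\qquad \mathcal I=\sum_i\mathcal DP_i .
$$

*Step 2: We have $\partial_g\in\mathcal I$.* The ring $\mathcal D'$ is left Noetherian, because its associated graded ring is a polynomial ring over $F$. Hence, for some $r$,
$$
\partial_g\mathcal L^r=\sum_{k<r}R_k\,\partial_g\mathcal L^k,\qquad R_k\in\mathcal D'.
$$
Let $\rho_k\in F$ be the zeroth-order coefficient of $R_k$. Modulo the left ideal $\mathcal I$, we have $\partial_g\mathcal L^k\equiv\lambda^k\partial_g$ and $R_k\partial_g\equiv\rho_k\partial_g$. Thus $(\lambda^r-\sum_{k<r}\rho_k\lambda^k)\,\partial_g\in\mathcal I$, and the first factor is invertible in $K$.

*Step 3: A relation of bounded degree.* By Lemma 1, $\partial_g$ is a $K$-linear combination of the operators $\partial^\alpha P_i$ with $|\alpha|\le b-1$. They lie in $\mathcal D_{b+1}$, whose dimension is at most $(b+2)^n\le6^{n2^n}$. Their coefficients are polynomials in $\lambda$ of degree at most one.

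Select a basis of their span from among them, and let $\chi=\sum_{k=0}^d\chi_k\lambda^k$, with $\chi_d\ne0$, be a nonzero maximal minor of its coefficient matrix. Then $d\le6^{n2^n}$, and Cramer's rule gives
$$
\chi\,\partial_g\in\sum_i\mathcal D'[\lambda]\,P_i .
$$
Apply the left $\mathcal D'$-linear map $\sum_kQ_k\lambda^k\mapsto\sum_kQ_k\mathcal L^k$, which annihilates $\mathcal D'[\lambda]P_0$. We obtain
$$
\sum_{k=0}^d\chi_k\,\partial_g\mathcal L^k=\sum_{i=1}^n\sum_kR_{ik}\,\partial_i\partial_g\mathcal L^k \tag{6}
$$
with finitely many $R_{ik}\in\mathcal D'$.

*Step 4: Evaluation.* Equation (6) is an identity of operators with smooth coefficients near $x^*$. Apply it to $\psi\in\mathbb V$ in the sense of distributions. Every $\mathcal L^k\psi$ lies in $\mathbb V$, so the right side vanishes. Evaluation at $x^*$ gives
$$
\sum_{k=0}^d\chi_k(x^*)\,\beta_k=0,\qquad\chi_d(x^*)\ne0.
$$
Composing this relation with powers of $\mathcal L$ shows that all $\beta_k$ lie in the span of $\beta_0,\dots,\beta_{d-1}$. ∎

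### B. Proof of Theorem 3

A *machine* is a finite directed graph together with finitely many registers that hold tokens. It has a start node $q_0$ and a terminal node $q_\infty$ without outgoing edges. Each edge carries one of three instructions:

- $c\to c'$ moves a token from register $c$ to register $c'$, where $c=c'$ is allowed;
- $c\to\varnothing$ deletes a token from $c$;
- *skip* does nothing.

The first two can be executed only if $c$ is nonempty. A *configuration* consists of a node and the register contents. Runs start at $q_0$ with $E$ tokens in a distinguished register $r$, the *pool*, and with all other registers empty.

**Lemma 2.** *For every $k\ge1$, there are a machine with $O(k)$ nodes, edges, and registers and a number $E\ge2^{2^k}$ such that some run reaches $q_\infty$, and every run that does so ends with all registers empty.*

*Proof.* Put $N_i=2^{2^i}$ and $E=1+3\sum_{i=0}^kN_i$. Introduce registers $y_i,\bar y_i,w_i,\bar w_i$ for $0\le i<k$. We define procedures $\mathrm{Rep}_i(\omega)$, $0\le i\le k$, whose argument is a single instruction. The procedure $\mathrm{Rep}_0(\omega)$ executes $\omega$ twice. The body of $\mathrm{Rep}_{i+1}(\omega)$ is
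$$
\begin{array}{l}
\mathrm{Rep}_i(r\to y_i);\\
\textbf{loop}\ \{\\
\qquad y_i\to\bar y_i;\quad \mathrm{Rep}_i(r\to w_i);\\
\qquad \textbf{loop}\ \{\,w_i\to\bar w_i;\ \ \omega\,\};\\
\qquad \mathrm{Rep}_i(\bar w_i\to r)\ \};\\
\mathrm{Rep}_i(\bar y_i\to r).
\end{array}
$$
A loop may be traversed any number of times. For $i=k,k-1,\dots,0$, the main program calls $\mathrm{Rep}_i(r\to\varnothing)$ three times. It then executes $r\to\varnothing$ once more and arrives at $q_\infty$.

*Size.* Each procedure occurs only once in the graph. It has at most seven call sites, and each site $j$ has a fixed argument $\omega_j$. Give each site its own flag register $s_j$.

A call is an edge $r\to s_j$ to the entry of the procedure. A return is an edge $s_j\to r$ from its exit to the node following site $j$. An occurrence of $\omega$ in the body is replaced by parallel two-edge paths, one per site, with instructions $s_j\to s_j$ and $\omega_j$.

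Procedures call only procedures of lower index. Thus an active procedure has exactly one occupied flag, that of its current call site, and an inactive procedure has none. The graph therefore implements the program, and it has size $O(k)$.

*Every completed run deletes all tokens.* Call $y_j,\bar y_j,w_j,\bar w_j$ with $j<i$ the work registers of $\mathrm{Rep}_i$. No argument of $\mathrm{Rep}_i$ touches them. We claim that a completed call, started with empty work registers, executes its argument exactly $N_i$ times and leaves the work registers empty.

This is clear for $i=0$. Assume it for $i$ and consider $\mathrm{Rep}_{i+1}$. A pass of the outer loop that starts with $w_i$ and $\bar w_i$ empty first puts $N_i$ tokens into $w_i$. It ends by removing $N_i$ tokens from $\bar w_i$. Hence the inner loop runs exactly $N_i$ times, and both registers are empty again. The same argument for $y_i$ and $\bar y_i$ shows that the outer loop runs exactly $N_i$ times and leaves these registers empty. Since $N_i^2=N_{i+1}$, the claim follows.

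Every run to $q_\infty$ thus deletes exactly $E$ tokens. No instruction creates tokens, so none remains.

*A completed run exists.* Traverse each loop of $\mathrm{Rep}_{i+1}$ exactly $N_i$ times. This can fail only for lack of tokens in the pool, so temporarily allow its content to be negative. During the main program's calls of $\mathrm{Rep}_i$, the number of tokens outside the pool is at most
$$
(i+1)+2\sum_{j<i}N_j\le1+3\sum_{j<i}N_j .
$$
The right side is the number of tokens that remain undeleted after these three calls. Hence the pool never becomes negative, and the run is feasible. ∎

We now turn a machine into a diffusion. The state consists of $x_1$, a real coordinate $p$, a real coordinate $q$ for each node, a complex coordinate $c$ for each register, and $x_n$. Each complex coordinate counts as two real ones, and $\partial_c$ denotes the complex derivative. We take $G=e^1$.

Let $\mathcal P$ be the space of complex polynomials in the state that are holomorphic in each register coordinate and have degree at most one in $p$ and in each node coordinate.

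**Lemma 3.** *Let $\alpha$ be $p$ or a node coordinate, and let $\beta\ne\alpha$ be $p$, a node coordinate, or a register coordinate. Let $\ell,\ell'$ be smooth real functions of the state, except that $\ell'$ may be complex if $\beta$ is a register. Appending at most two columns to $\sigma$ adds $\ell\ell'\,\partial_\alpha\partial_\beta$ to the action of $\mathcal L$ on $\mathcal P$. Their nonzero entries are among $\ell$, $\operatorname{Re}\ell'$, and $\pm\operatorname{Im}\ell'$.*

*Proof.* The column with component $\ell$ in $\alpha$ and $\ell'$ in $\beta$ contributes
$$
\tfrac12\ell^2\partial_\alpha^2+\ell\ell'\partial_\alpha\partial_\beta+\tfrac12\ell'^2\partial_\beta^2 .
$$
The first term vanishes on $\mathcal P$. So does the last if $\beta$ is real. If $\beta$ is a register, append a second column with component $\mathrm i\ell'$ in $\beta$. It contributes $-\frac12\ell'^2\partial_\beta^2$. ∎

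**Proof of Theorem 3.** Take the machine of Lemma 2. To a configuration $\kappa$ with node $q$ and register contents $\nu_c$, assign the monomial
$$
\mu_\kappa=p\,q\prod_cc^{\nu_c}\in\mathcal P .
$$
To an edge from $q$ to $q'$, assign the operator
$$
q'c'\,\partial_q\partial_c,\qquad q'\,\partial_q\partial_c,\qquad\text{or}\qquad q'p\,\partial_q\partial_p,
$$
according to whether its instruction is $c\to c'$, $c\to\varnothing$, or *skip*. Let $\mathcal M$ be the sum of these operators and of $x_1\partial_{q_\infty}\partial_p$.

If $\kappa$ is not at $q_\infty$, then $\mathcal M\mu_\kappa$ is a combination of the monomials of its successors, with positive integer coefficients. If $\kappa$ is reachable and at $q_\infty$, Lemma 2 gives
$$
\mu_\kappa=p\,q_\infty,\qquad\mathcal M\mu_\kappa=x_1. \tag{7}
$$
Let $\mu_0=p\,q_0\,r^E$ be the initial monomial, and put $\varphi=\operatorname{Re}\mu_0$. Let $T$ be the length of a shortest run to $q_\infty$. Each step deletes at most one token, so $T\ge E$. As there are no cancellations,
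$$
\partial_1\mathcal M^j\mu_0=0\quad(0\le j\le T),\qquad \partial_1\mathcal M^{T+1}\mu_0\ \text{is a positive constant}. \tag{8}
$$

*Part (a).* Enumerate the real coordinates other than $x_1,x_n$ as $x_2,\dots,x_{n-1}$, and take the drift in the statement. On the monomials $\mu_\kappa$, it acts as
$$
\ell_p\partial_p+\sum_q\ell_q\partial_q+\sum_c\ell_c\partial_c .
$$
The coefficients are linear in $x_1,\dots,x_{n-2}$, and only the $\ell_c$ are complex. Since $p\,\partial_p\mu_\kappa=\sum_qq\,\partial_q\mu_\kappa=\mu_\kappa$, this action agrees with that of
$$
\mathcal F=\sum_q\big(q\,\ell_p+p\,\ell_q\big)\partial_q\partial_p+\sum_cp\,\ell_c\,\partial_p\partial_c .
$$
The operator $\mathcal M-\mathcal F$ is a sum of terms as in Lemma 3, with affine $\ell,\ell'$. Let $\sigma$ consist of the resulting columns and the $n$ columns of the identity. Then $\sigma$ is affine and $a\succeq I$. The identity contributes $\frac12\Delta$, which vanishes on every $\mu_\kappa$. Hence
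$$
\mathcal L\mu_\kappa=\mathcal M\mu_\kappa .
$$

Let $\mathbb V$ be spanned by $1$, the coordinates, and the functions $\operatorname{Re}\mu_\kappa$ for the finitely many reachable $\kappa$. It is invariant under $\mathcal L$, by (7) and the form of the drift. Every spanning function has constant derivative along $e^1$. Thus $\mathbb V$ is an LTI Koopman representation.

The coordinates $x_1,\dots,x_{n-1}$ solve a closed equation with affine coefficients. They exist globally and have locally bounded moments of all orders. The same holds for $x_n$, whose increment is a Brownian motion plus the time integral of a polynomial in them. Proposition 1 gives (2).

By (8), the matrix $(\partial_1\mathcal L^{i+j}\varphi)_{0\le i,j\le T+1}$ vanishes above its antidiagonal and is nonzero on it. It therefore has rank $T+2$. Since $\varphi=\mathcal Lx_n-x_{n-1}$, its rows are combinations of truncated rows of $(H_{i+j})$. The response degree is thus at least $T+2>2^{2^k}$.

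*Part (b).* Write $\mathcal M=\sum_\tau m_\tau\,\partial_{q_\tau}\partial_{\beta_\tau}$, with each $m_\tau$ of the form $q'c'$, $q'$, $q'p$, or $x_1$. For each term, add a state coordinate $\zeta_\tau$, real if $\beta_\tau=p$ and complex otherwise. Give $\zeta_\tau$ the drift $m_\tau$, the last coordinate $x_n$ the drift $\varphi$, and all other coordinates zero drift. Let $\sigma$ consist of the columns that Lemma 3 provides for $\zeta_\tau\partial_{q_\tau}\partial_{\beta_\tau}$, with
$$
\ell=(1+|\zeta_\tau|^2)^{1/4},\qquad\ell'=\zeta_\tau/\ell .
$$
Then $\sigma$ is smooth and $\|a\|=O(1+\|\zeta\|)$.

The polynomial $\mathcal L\mu_\kappa=\sum_\tau\zeta_\tau\partial_{q_\tau}\partial_{\beta_\tau}\mu_\kappa$ lies in $\mathcal P$ and contains no node coordinate. The second-order terms therefore annihilate it, and
$$
\mathcal L^2\mu_\kappa=\mathcal M\mu_\kappa .
$$
Moreover, each $\mathcal Lm_\tau$ is linear in $\zeta$. Hence $1$, the coordinates, and the real and imaginary parts of $m_\tau$, $\mu_\kappa$, and $\mathcal L\mu_\kappa$, for reachable $\kappa$, span an $\mathcal L$-invariant space. The only one of these functions that depends on $x_1$ is $x_1$ itself, so this space is an LTI Koopman representation.

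By (8), the first nonzero value of $\partial_1\mathcal L^j\varphi$ occurs at $j=2T+2$. Since $\varphi=\mathcal Lx_n$, the Hankel argument from (a) gives response degree at least $2T+3$.

To verify (2), let $\theta$ collect $p$ and the node and register coordinates, and put
$$
U=1+x_1^4+\|\theta\|^4+\|\zeta\|^2 .
$$
Noise acts only on $\theta$, with $\|a\|=O(U^{1/2})$, and $|m_\tau|=O(U^{1/2})$. For bounded $u$, it follows that $\mathcal L_uU=O(U)$ and $\nabla U^\top a\nabla U=O(U^2)$. Thus $\mathcal L_uU^j\le C_jU^j$ for every integer $j\ge1$. Localization and Gronwall's inequality give global existence and locally bounded moments for all coordinates except $x_n$. Integrating $\varphi$ gives the same for $x_n$, so Proposition 1 applies.

*All large dimensions.* Both systems have dimension at most $Ck$ for an absolute constant $C$. An isolated node raises the dimension by one and changes no run. For large $n$, take $k=\lfloor n/C\rfloor$ and add isolated nodes as needed. The theorem follows with $\gamma=1/(2C)$. ∎

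**Verification of Remarks 2 and 3.** For Remark 2, apply construction (a) to the machine with one register $r$, a loop $r\to\varnothing$ at $q_0$, and an isolated terminal node. Here $n=7$. No terminal configuration is reachable, so the construction gives a finite representation for every $E\ge1$. Any representation containing the coordinates contains $\varphi,\mathcal L\varphi,\dots,\mathcal L^E\varphi$, which are nonzero polynomials of distinct degrees.

For Remark 3, start the machine of Lemma 2 with $E+1$ tokens and use construction (a). Completed runs still exist and delete exactly $E$ tokens, leaving one in the pool. Their shortest length $T$ is at least $E$, so $\partial_1\mathcal L^jx_i$ is constant for all $i$ and all $j\le E$. However, $\partial_1\mathcal L^{T+1}\varphi$ is now a positive multiple of $\operatorname{Re}r$. This is not constant, which excludes a representation containing the coordinates. ∎
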